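\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\vep}{\varepsilon}
\newcommand{\Mt}{\widetilde M_{\HH_r^*}(f)}
\newcommand{\Mb}{\overline M_{\HH_r^*}(f)}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp deviation inequalities on Galton--Watson trees]
{Sharp deviation inequalities for bifurcating Markov chains on
supercritical Galton--Watson trees}
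\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study averages of a bounded function along a spatially homogeneous
bifurcating Markov chain on a binary Galton--Watson tree with mean offspring
$m\in(1,2)$. If the iterates of the function under the embedded chain converge
uniformly at a geometric rate $\alpha$, we obtain deviation inequalities which
are effective for every such $m$ and allow extinction. This answers a question
of Bitseki Penda, whose inequalities need $m>\sqrt2$, and improves their speed
in all regimes. For $m\alpha^2<1$, the speed at generation $r$ is
$m^{\kappa r}$ with $\kappa=\log2/\log(4/m)$. Under uniform ergodicity and a
non-degeneracy condition on the variance, we prove matching lower bounds and
exact logarithmic asymptotics; for $m\alpha^2>1$, the latter need a further
spectral and Doeblin-type condition. We also prove a self-normalized
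inequality, and apply it to least-squares estimation in stable bifurcating
autoregressive processes with missing data and bounded noise.
\end{abstract}

\maketitle

\noindent\textit{Key words: bifurcating Markov chains, Galton--Watson
processes, deviation inequalities, large deviations, self-normalization,
bifurcating autoregressive processes with missing data.}

\section{Introduction}

A bifurcating Markov chain (BMC) describes a trait passed from a cell to its
two daughters. Guyon \cite{Guyon} developed the theory in order to detect
aging in lineages of \emph{Escherichia coli}, building on the bifurcating
autoregressive (BAR) model of Cowan and Staudte \cite{CS}. Some cells of a real
lineage stop dividing, and Delmas and Marsalle \cite{DM} accounted for this by
indexing the chain by a binary Galton--Watson (GW) tree. They proved laws of
large numbers and central limit theorems. Our subject is the probability of a
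deviation from these laws of large numbers. We begin with the motivating
example.

\subsection{The model}\label{model}

Cells are labelled by $\T=\{1,2,\dots\}$, the daughters of $i$ being $2i$ and
$2i+1$. Generation $r\in\N=\{0,1,\dots\}$ is $\G_r=\{2^r,\dots,2^{r+1}-1\}$.
We put $\T_r=\G_0\cup\dots\cup\G_r$ and $\T_{-1}=\emptyset$. In the BAR process
with missing data \cite{DM,SGM}, a living cell $i$ with growth rate $X_i$ has
\begin{itemize}
\item with probability $p_{1,0}$, two living daughters, and then
$X_{2i+q}=\alpha_qX_i+\beta_q+\vep_{2i+q}$ for $q=0,1$;
\item with probability $p_q$ ($q=0,1$), the single living daughter $2i+q$, and
then $X_{2i+q}=\alpha'_qX_i+\beta'_q+\vep'_{2i+q}$;
\item no living daughter otherwise.
\end{itemize}
The vectors $(\vep_{2i},\vep_{2i+1},\vep'_{2i},\vep'_{2i+1})$ are i.i.d.\ and
centered. These vectors, the choices among the above alternatives and $X_1$ are
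all independent. One wants to estimate
$\theta=(\alpha_0,\beta_0,\alpha_1,\beta_1,\alpha_0',\beta_0',\alpha_1',\beta_1')$
from finitely many generations.

\subsection{Definitions}

Let $S$ be a metric space with its Borel $\sigma$-field, and let
$\bar S=S\cup\{\partial\}$, where $\partial$ marks a dead cell. Let $P^*$ be a
Markov kernel from $\bar S$ to $\bar S^2$ with
$P^*(\partial,\{(\partial,\partial)\})=1$.

\begin{definition}[see \cite{DM,Guyon}]
Let $(X_i,i\in\T)$ take values in $\bar S$, with $X_1\in S$, and let
$\FF_r=\sigma(X_i,i\in\T_r)$. The process is a BMC on a GW tree if, given
$\FF_r$, the pairs $(X_{2i},X_{2i+1})$, $i\in\G_r$, are independent with laws
$P^*(X_i,\cdot)$. It is spatially homogeneous if $p_{1,0}=P^*(x,S^2)$,
$p_0=P^*(x,S\times\{\partial\})$ and $p_1=P^*(x,\{\partial\}\times S)$ are the
same for all $x\in S$.
\end{definition}

\emph{Throughout the paper, the chain is spatially homogeneous and}
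\[
1<m:=2p_{1,0}+p_0+p_1<2 .
\]
In particular $p_{1,0}>0$. The excluded value $m=2$ is the case without death.
The law of $X_1$ is arbitrary, and $\PP_x$ refers to $X_1=x\in S$. The embedded
chain has the Markov kernel
$Q(x,A)=m^{-1}\big(P^*(x,A\times\bar S)+P^*(x,\bar S\times A)\big)$ on $S$.

For $J\subset\T$, let $J^*=\{i\in J:X_i\ne\partial\}$. Then $N_r=|\G_r^*|$ is a
GW process with mean $m$, whose law does not depend on $X_1$. The martingale
$m^{-r}N_r$ converges a.s.\ and in $L^2$ to a variable $W$, and $\{W=0\}$ is
a.s.\ the event of extinction \cite{AN}. Let $\Delta_i=(X_i,X_{2i},X_{2i+1})$.
For finite $J$ and bounded measurable $f:S\times\bar S^2\to\R$, put
$P^*f(x)=\int f(x,y,z)P^*(x,dy,dz)$ and
\[
M_{J^*}(f)=\sum_{i\in J^*}f(\Delta_i),\qquad
\widetilde M_{J^*}(f)=\frac{M_{J^*}(f)}{\E|J^*|},\qquad
\overline M_{J^*}(f)=\frac{M_{J^*}(f)}{|J^*|},
\]
with $0/0=0$. A function on $S$ is regarded as a function of the first
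coordinate, and then $P^*f=f$.

For $m=2$, deviation inequalities for these averages were obtained in
\cite{BDG}, and later in \cite{BEG,BHO}; moderate deviations are treated in
\cite{BDG,BG}. The closest work to ours is that of Bitseki Penda \cite{BP}, who
considers GW trees when $Q$ is uniformly ergodic at a geometric rate $\alpha$.
(Our comparisons refer to the 2013 preprint. The journal version also contains
polynomial bounds under non-uniform ergodicity.) For centered $f$ and fixed
$\delta$, his main theorem bounds $\PP(\widetilde M_{\G_r^*}(f)>\delta)$ and
$\PP(\widetilde M_{\T_r^*}(f)>\delta)$ exponentially, with speed
\begin{equation}\label{old}
(m^2/2)^r\ \text{ if }m\alpha<\sqrt2,\qquad
(m^2/2)^r/r\ \text{ if }m\alpha=\sqrt2,\qquad
\alpha^{-2r}\ \text{ if }m\alpha>\sqrt2 .
\end{equation}
These bounds are void for $m\le\sqrt2$, a case left open in
\cite[Remark 2.1]{BP}. For non-centered $f$, and for $\overline M$ given
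$W\ge a$, extinction is excluded there, and an inequality of Athreya \cite{At}
adds a term of speed at most $m^{r/3}$.

We prove inequalities for all $m\in(1,2)$, with or without extinction, whose
speed exceeds \eqref{old} in each case. Under uniform ergodicity and a
non-degeneracy condition we show that they are optimal. We then identify the
constant in the exponent, with one more hypothesis when $m\alpha^2>1$. The
regimes turn out to be separated by $m\alpha^2=1$, the threshold of Kesten and
Stigum \cite{KS}, and not by $m\alpha=\sqrt2$.

Several ideas are borrowed. Applying Hoeffding's lemma generation by generation
is the method of \cite{BDG,BP}; our change is to keep $N_k$ in the exponent,
where \cite{BP} bounds it by $2^k$. One of our rate functions is built from a
function introduced by Harris \cite{Ha} to describe the Laplace transform of
$W$. That large values of $W$ come from maximal branching in the first
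generations is classical, see \cite{BB,FJ}; \cite{FJ} also gives a uniform
exponential bound for $W$. Sums of $N_r$ i.i.d.\ variables, given that $N_r$ is
large, are studied in \cite{NV}.

Section \ref{main} contains the statements, Section \ref{appli} the application
to the BAR process, and Section \ref{proofs} the proofs.

\section{Main results}\label{main}

We fix a bounded measurable $f:S\times\bar S^2\to\R$, a probability measure
$\mu$ on $S$ and $\alpha\in(0,1)$. The letter $\HH$ stands for either $\G$ or
$\T$. Put $\bar f=\langle\mu,P^*f\rangle$, $e_r=\E|\HH_r^*|$, and
\[
D_r=M_{\HH_r^*}(f)-\bar fe_rW,\qquad
s_r^2=\int\Var_x(D_r)\,\mu(dx),\qquad
\sigma_r^2=m^r\sum_{l=0}^r(m\alpha^2)^l .
\]
Thus $\Mt-\bar fW=D_r/e_r$. We shall use the following hypotheses.
\begin{enumerate}
\item[\bf(H1)] There is $c_0\ge\|f\|_\infty$ such that
$|Q^kP^*f(x)-\bar f|\le c_0\alpha^k$ for all $x\in S$ and $k\in\N$.
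\item[\bf(H2)] $\epsilon_k:=\sup\{|Q^kg(x)-\langle\mu,g\rangle|:
x\in S,\ \|g\|_\infty\le1\}$ tends to $0$.
\item[\bf(H3)] $\liminf_{r\to\infty}s_r/\sigma_r>0$.
\item[\bf(H4)] The functions $\alpha^{-k}(Q^kP^*f-\bar f)$ converge uniformly,
and there is $\Gamma<\infty$ such that $P^*(x,\cdot)\le\Gamma P^*(x',\cdot)$
for all $x,x'\in S$.
\end{enumerate}

\begin{remark}
The upper bounds need only (H1), which concerns the single function $f$. The
ergodicity assumption of \cite{BP} is that (H1) holds for every bounded $f$; by
the Banach--Steinhaus theorem it also implies (H2). Under (H1) we have
$s_r\le C\sigma_r$ (Lemma \ref{lem:norm}), so (H3) says that this bound has the
right order. If $m\alpha^2<1$, it only asks for a positive asymptotic variance.
\end{remark}

Let
\[
\kappa=\frac{\log2}{\log(4/m)}\in\Big(\frac12,1\Big),\qquad
\kappa'=\frac{\log2}{\log(2/(m\alpha))}.
\]
For $0<\delta\le(2/m)^r$, define $h_r(\delta)$ as follows:
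\begin{itemize}
\item if $m\alpha^2<1$, then $h_r(\delta)=(\delta^2m^r)^\kappa$;
\item if $m\alpha^2=1$, then $\displaystyle h_r(\delta)=
\Big(\frac{\delta^2m^r}{1+\log(2^r/(\delta m^r))}\Big)^\kappa$;
\item if $m\alpha^2>1$, then $h_r(\delta)=(\delta\alpha^{-r})^{\kappa'}$.
\end{itemize}
For $\delta>(2/m)^r$, put $h_r(\delta)=\delta^{\log2/\log(2/m)}$.

\begin{thm}\label{thm:upper}
Assume {\rm(H1)}. There is $c>0$, depending only on $m,\alpha,c_0$, such that
for all $r\in\N$ and $\delta>0$,
\[
\PP\big(|\Mt-\bar fW|>\delta\big)\le2\exp\big(-c\,h_r(\delta)\big).
\]
\end{thm}

\begin{remark}
For fixed $\delta$, the speed $h_r(\delta)$ grows exponentially in $r$ for every
$m\in(1,2)$. Let $\rho=\max(\sqrt m,m\alpha)$ and
$\vartheta=\log2/\log(2/\rho)$. Then $h_r(\delta)$ has order
$2^r(m/2)^{\vartheta r}$, divided by $r^\kappa$ if $m\alpha^2=1$. If
$m\alpha<\sqrt2$, then $\vartheta<2$, and we gain an exponential factor over
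\eqref{old}. If $m\alpha=\sqrt2$, we gain the factor $r$. If $m\alpha>\sqrt2$,
then $\kappa'>2$, and the gain is again exponential.
\end{remark}

We turn to the average $\overline M$. For $0<\delta\le1$, let
\[
\varphi(\delta)=\begin{cases}
\delta^2&\text{if }m\alpha^2<1,\\
\delta^2/(1+\log(1/\delta))&\text{if }m\alpha^2=1,\\
\delta^{\log m/\log(1/\alpha)}&\text{if }m\alpha^2>1,
\end{cases}
\]
and put $\varphi(0)=0$ and $\varphi(\delta)=1$ for $\delta>1$.

\begin{thm}\label{thm:self}
Assume {\rm(H1)}, and let $R_r=\max(|\HH_r^*|,m^rW)$. There are $C,c>0$,
depending only on $m,\alpha,c_0$, such that for all $r\in\N$ and $t>0$,
\[
\PP\Big(R_r\,\varphi\big(|\Mb-\bar f|\big)\ge t\Big)\le Ce^{-ct}.
\]
In particular, for all $\delta,a,N>0$,
\begin{align*}
\PP\big(|\Mb-\bar f|>\delta,\ W\ge a\big)&\le C\exp\big(-c\,a\,m^r\varphi(\delta)\big),\\
\PP\big(|\Mb-\bar f|>\delta,\ |\HH_r^*|\ge N\big)&\le C\exp\big(-c\,N\varphi(\delta)\big).
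\end{align*}
\end{thm}

So, given $W\ge a$ and for fixed $\delta$, the speed is $m^r$ whatever $\alpha$
is. The next result shows that both theorems are optimal, jointly in $r$ and
$\delta$.

\begin{thm}\label{thm:lower}
Assume {\rm(H1)--(H3)}.
\begin{enumerate}
\item[(i)] There are $r_0,\delta_0,C>0$ such that for $r\ge r_0$ and
$0<\delta\le\delta_0(2/m)^r$,
\[
\PP\big(\Mt-\bar fW>\delta\big)\ge\exp\big(-C(1+h_r(\delta))\big).
\]
\item[(ii)] Suppose that $\bar f=0$, and let $a>0$. There are
$r_0,\delta_0,C>0$ such that for $r\ge r_0$ and $0<\delta\le\delta_0$,
\[
\PP\big(\Mb>\delta,\ W\ge a\big)\ge\exp\big(-C(1+m^r\varphi(\delta))\big).
\]
\end{enumerate}
\end{thm}

To identify the constant in the exponent, we use Harris's function and a
Legendre transform built from it:
\[
\Lambda_W(\lambda)=\lim_{j\to\infty}2^{-j}\log\E e^{\lambda m^jW}\quad(\lambda\ge0),
\qquad
I(x)=\sup_{\lambda\in\R}\big\{\lambda x-\Lambda_W(\lambda^2/2)\big\}.
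\]
The function $I$ depends only on the offspring law. We shall see that
$x^{-2\kappa}I(x)$ is continuous and positive on $(0,\infty)$, and invariant
under $x\mapsto2x/\sqrt m$. In particular $I$ is not quadratic.

\begin{thm}\label{thm:exact}
Assume {\rm(H1)--(H3)}. Let $y_r=\delta_re_r$ satisfy $y_r/\sigma_r\to\infty$
and $y_r/2^r\to0$, as is the case for constant $\delta_r=\delta>0$. Put
$\mathcal L_r=-\log\PP\big(\Mt-\bar fW>\delta_r\big)$. As $r\to\infty$:
\begin{itemize}
\item if $m\alpha^2<1$, then $\mathcal L_r\sim I(y_r/s_r)$;
\item if $m\alpha^2=1$, then
\[
\mathcal L_r\sim I\Big(\frac{y_r}{s_{n_r}m^{(r-n_r)/2}}\Big),\qquad\text{where }
n_r=\Big\lfloor\frac{\log(2^r/y_r)}{\log(2/\sqrt m)}\Big\rfloor;
\]
\item if $m\alpha^2>1$ and {\rm(H4)} holds, then $D_r/s_r$ converges in $L^2$
to a variable $\Xi$, the limit
$\Lambda_\Xi(\lambda)=\lim_j2^{-j}\log\E e^{\lambda(m\alpha)^j\Xi}$ exists for
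all $\lambda\in\R$, and
\[
\mathcal L_r\sim I_\Xi(y_r/s_r),\qquad\text{where }
I_\Xi(x)=\sup_{\lambda\in\R}\{\lambda x-\Lambda_\Xi(\lambda)\}.
\]
\end{itemize}
\end{thm}

\begin{remark}
Hypotheses (H1)--(H4) can be met for every offspring law considered here and
every $\alpha$. Take $S=\{-1,1\}$, $\mu$ uniform and $f(x)=x$, and let each
living daughter independently copy her mother with probability $(1+\alpha)/2$.
Then $Qf=\alpha f$, and (H1), (H2), (H4) are clear. In the orthogonal
decomposition of $D_n$ given by \eqref{decomp} below, a cell $i$ of generation
$k<n$ contributes $f(X_{2i})+f(X_{2i+1})-m\alpha X_i$, where $f(\partial)=0$,
with a coefficient at least $(m\alpha)^{n-k-1}$. This variable has conditional
variance at least $m(1-\alpha^2)$, which gives (H3).
\end{remark}

\begin{remark}
Take for $S$ a single point, $f=\pm1$, $\HH=\G$ and $\alpha=1/m$. Then
$s_r^2=m^r\Var W>0$, and for fixed $\delta>0$,
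\[
-\log\PP\big(|m^{-r}N_r-W|>\delta\big)\sim I\big(\delta m^{r/2}/\sqrt{\Var W}\big).
\]
For binary trees, the speed $m^{r/3}$ of \cite[Theorem 5]{At} is thus replaced
by the exact speed $m^{\kappa r}$.
\end{remark}

\section{Application: bifurcating autoregressive processes with missing data}
\label{appli}

Consider the model of Section \ref{model}. We assume that $m>1$, that
$p_{1,0},p_0,p_1>0$, and that the four slopes lie in $(-1,1)$. We also assume
that $X_1$ and the noises are bounded, and that the noises have positive
variances. The process then lives in a compact interval $S$.

Let $\widehat\theta_n$ be the least-squares estimator of $\theta$ based on
$(\Delta_i,i\in\T_n^*)$. It consists of four linear regressions of a daughter's
trait on her mother's, each over the mothers with the relevant set of living
daughters. It is defined arbitrarily when a design matrix is singular.

\begin{prop}\label{prop:bar}
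Under these assumptions, there are $C,c>0$ such that for all $n\in\N$ and $t>0$,
\[
\PP\Big(\max(|\T_n^*|,m^nW)\,\min\big(1,\|\widehat\theta_n-\theta\|^2\big)\ge t\Big)
\le Ce^{-ct}.
\]
In particular, for $a>0$ and $0<\delta\le1$,
\[
\PP\big(\|\widehat\theta_n-\theta\|>\delta,\ W\ge a\big)\le C\exp(-c\,a\,\delta^2m^n).
\]
\end{prop}

\begin{remark}
The exponent has the Gaussian order $\delta^2m^n$ for all admissible slopes.
The several regimes of \cite[Proposition 3.1]{BP}, and its condition
$m>\sqrt2$, are therefore not needed.
\end{remark}

\section{Proofs of the main results}\label{proofs}

Hypothesis (H1) is in force in Sections \ref{prelim}--\ref{pf:exact}. The
positive constants $C,c$ may change from line to line, and $u\asymp v$ means
$cv\le u\le Cv$. Up to the end of Section \ref{pf:self}, they depend only on
$m,\alpha,c_0$.

\subsection{Preliminary estimates}\label{prelim}

For a functional $Z$ of the chain, $Z^{(i)}$ denotes the same functional of the
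subtree rooted at $i$. Given $\FF_j$, the variables $Z^{(i)}$, $i\in\G_j^*$,
are independent, and $Z^{(i)}$ has the law of $Z$ under $\PP_{X_i}$. We have
$\E_xM_{\G_j^*}(g)=m^jQ^jg(x)$ for bounded $g$ on $S$, and
\begin{equation}\label{Wsplit}
m^jW=\sum_{i\in\G_j^*}W^{(i)}.
\end{equation}
With $K=c_0/(m-1)$, we get for all $j,n\in\N$
\begin{equation}\label{split}
\Big|D_{j+n}-\sum_{i\in\G_j^*}D_n^{(i)}\Big|\le K\Big(2^j+\sum_{i\in\G_j^*}W^{(i)}\Big).
\end{equation}
Indeed, the difference is $0$ if $\HH=\G$, and is
$M_{\T_{j-1}^*}(f)-\bar f\,\frac{m^j-1}{m-1}W$ if $\HH=\T$.

We use the uniform Orlicz norm
\[
\|Z\|_*=\sup_{x\in S}\ \inf\{u>0:\E_xe^{|Z|/u}\le2\}.
\]
If $\|Z\|_*\le u$, Markov's inequality gives
\begin{equation}\label{sum}
\PP\Big(\sum_{i\in\G_j^*}|Z^{(i)}|>2uN\,\Big|\,\FF_j\Big)\le2^Ne^{-2N}\le e^{-N}
\qquad\text{on }\{N_j\le N\}.
\end{equation}
Also $\E_x|Z|^k\le k!\,\|Z\|_*^k$. Expanding the exponential, we obtain, with an
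absolute constant,
\begin{equation}\label{cumulant}
\big|\log\E_xe^Z-\E_xZ-\tfrac12\Var_xZ\big|\le C\|Z\|_*^3
\qquad\text{if }\|Z\|_*\le\tfrac12 .
\end{equation}

Let $\rho=\max(\sqrt m,m\alpha)\in(1,m)$. Let $\iota=1$ if $m\alpha^2=1$, and
$\iota=0$ otherwise. Then $\sigma_0=1$,
$\sqrt m\,\sigma_n\le\sigma_{n+1}\le3\sigma_n$ and
$\sigma_n\asymp\rho^n(n+1)^{\iota/2}$. For $b\in\{m,2\}$, put
\[
\varphi_b(\vep)=\Big(\frac{\vep}{(1+\log(1/\vep))^{\iota/2}}\Big)^{\log b/\log(b/\rho)}
\quad(0<\vep\le1),\qquad\varphi_b(\vep)=1\quad(\vep>1).
\]
These functions are nondecreasing. We have $\varphi=\varphi_m$, and
$h_r(\delta)=2^r\varphi_2(\delta(m/2)^r)$ for $\delta\le(2/m)^r$. Since
$\log(b^n/\sigma_n)\sim n\log(b/\rho)$, for each fixed $A>0$,
\begin{equation}\label{invert}
\varphi_b(A\sigma_nb^{-n})\asymp b^{-n},\qquad n\in\N,
\end{equation}
with constants which also depend on $A$.

\begin{lem}\label{lem:mart}
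Let $\xi_k$, $k\in\N$, be measurable functions on $S\times\bar S^2$ such that
$P^*\xi_k=0$, $|\xi_k|\le b_k$ and $v=\sum_km^kb_k^2<\infty$. Then
$Z=\sum_kM_{\G_k^*}(\xi_k)$ converges a.s.\ and in $L^2$, and
$\|Z\|_*\le4\sqrt{v/(m-1)}$.
\end{lem}

\begin{proof}
The terms are martingale increments with second moments at most $m^kb_k^2$,
whence the convergence. We may assume $v>0$. Let $\lambda^2v=(m-1)/4$. We claim
that $\E_xe^{\lambda Z}\le e^{2\lambda^2v}$. By Fatou's lemma, it is enough to
prove this for the sum $Z_L$ over $k<L$. Define
\[
u_L=0,\qquad u_k=mu_{k+1}+u_{k+1}^2+\lambda^2b_k^2\quad(k<L).
\]
Under any $\PP_x$, the variable $\lambda\xi_k(\Delta_1)+u_{k+1}N_1$ has mean
$mu_{k+1}$ and lies in an interval of length $2(|\lambda|b_k+u_{k+1})$.
Hoeffding's lemma \cite{Ho} states that $\log\E e^Y\le\E Y+d^2/8$ if $Y$ lies
in an interval of length $d$. It gives
\[
\log\E_xe^{\lambda\xi_k(\Delta_1)+u_{k+1}N_1}
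\le mu_{k+1}+\tfrac12(|\lambda|b_k+u_{k+1})^2\le u_k .
\]
Hence $\exp(\lambda Z_k+u_kN_k)$, $0\le k\le L$, is a supermartingale, and
$\E_xe^{\lambda Z_L}\le e^{u_0}$.

Put $v_k=\sum_{l\ge k}m^{l-k}b_l^2\le m^{-k}v$ and
$\pi_k=\prod_{k<l\le L}(1+u_l)$. We show by downward induction that
$u_k\le\lambda^2v_k\pi_k$ and $\pi_k\le2$. This is clear for $k=L$. If it holds
for all indices above $k$, then
\[
u_k\le(1+u_{k+1})(mu_{k+1}+\lambda^2b_k^2)\le\pi_k\lambda^2(mv_{k+1}+b_k^2)
=\lambda^2v_k\pi_k,
\]
and $\log\pi_k\le\sum_{l>k}u_l\le2\lambda^2v/(m-1)=1/2$. The claim follows.
Using both signs of $\lambda$, we get $\E_xe^{|\lambda Z|}\le2e^{1/2}\le4$.
Jensen's inequality then gives $\E_xe^{|\lambda Z|/2}\le2$.
\end{proof}

\begin{lem}\label{lem:norm}
For all $n\in\N$, we have $\|D_n\|_*\le C\sigma_n$, $\|W\|_*\le C$ and
$\|\,|\HH_n^*|\,\|_*\le Cm^n$. Moreover $|\E_xD_n|\le c_0d_n$, where
$d_n=\sum_{q=0}^n(m\alpha)^q$.
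\end{lem}

\begin{proof}
Let $\zeta(x,y,z)=\mathbf 1_S(y)+\mathbf 1_S(z)-m$. Then $P^*\zeta=0$ and
\[
W=m^{-n}N_n+\sum_{k\ge n}m^{-k-1}M_{\G_k^*}(\zeta).
\]
With $n=0$, Lemma \ref{lem:mart} bounds $\|W\|_*$. Since
$m^{-n}N_n=\E_x[W|\FF_n]$, we have $\|N_n\|_*\le m^n\|W\|_*$, and the bound on
$|\HH_n^*|$ follows.

Let first $\HH=\G$. Put $g_l=m^l(Q^lP^*f-\bar f)$ on $S$ and $g_l(\partial)=0$,
so that $|g_l|\le c_0(m\alpha)^l$ and $mQg_l=g_{l+1}$. Define
\[
\eta_l(x,y,z)=\begin{cases}
g_{l-1}(y)+g_{l-1}(z)-g_l(x)&\text{if }l\ge1,\\
f(x,y,z)-P^*f(x)-\bar f\,m^{-1}\zeta(x,y,z)&\text{if }l=0,\\
-\bar f\,m^{l-1}\zeta(x,y,z)&\text{if }l\le-1.
\end{cases}
\]
Then $P^*\eta_l=0$. The sum $\sum_{k<n}M_{\G_k^*}(\eta_{n-k})$ telescopes to
$M_{\G_n^*}(g_0)-g_n(X_1)$. With the above formula for $W$, this gives
\begin{equation}\label{decomp}
D_n=g_n(X_1)+\sum_{k\ge0}M_{\G_k^*}(\eta_{n-k}).
\end{equation}
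We have $|\eta_l|\le C(m\alpha)^l$ for $l\ge0$, and $|\eta_l|\le Cm^l$ for
$l<0$. Therefore
\[
\sum_{k\ge0}m^k\|\eta_{n-k}\|_\infty^2
\le Cm^n\Big(\sum_{l=0}^n(m\alpha^2)^l+\sum_{l<0}m^l\Big)\le C\sigma_n^2 .
\]
As $|g_n|\le c_0\sigma_n$, Lemma \ref{lem:mart} gives $\|D_n\|_*\le C\sigma_n$.
Also $\E_xD_n=g_n(x)$. For $\HH=\T$, the variable $D_n$ is the sum of the
preceding ones over generations $q\le n$, and
$\sum_{q\le n}\sigma_q\le C\sigma_n$.
\end{proof}

Under (H2), $\langle\mu,Qg\rangle=\lim_kQ^{k+1}g(x)=\langle\mu,g\rangle$ for
bounded $g$, so $\mu$ is invariant. Then $\langle\mu,g_l\rangle=0$, and
\begin{equation}\label{centered}
\int\E_xD_n\,\mu(dx)=0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Step 1.} By Lemma \ref{lem:norm}, $\|\,|D_n|+KW\|_*\le C\sigma_n$.
Combining \eqref{split} with \eqref{sum} for $N=2^j$, we find $C_1>1$ such that
\begin{equation}\label{master}
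\PP\big(|D_{j+n}|>C_12^j\sigma_n\big)\le\exp(-2^j),\qquad j,n\in\N .
\end{equation}

\textbf{Step 2.} Suppose that $\vep=\delta(m/2)^r\le1$. Let $n$ be the least
element of $\N$ such that $C_1\sigma_n2^{-n}\le\vep$. Then $n\ge1$. By
minimality and \eqref{invert}, $h_r(\delta)=2^r\varphi_2(\vep)\le C2^{r-n}$. If
$n\le r$, then $\delta e_r\ge\vep2^r\ge C_12^{r-n}\sigma_n$, and \eqref{master}
with $j=r-n$ gives the result. If $n>r$, then $h_r(\delta)\le C$, and the
asserted bound exceeds $1$ for $c$ small enough.

\textbf{Step 3.} Suppose that $\delta>(2/m)^r$. If $\delta\le4c_0(2/m)^r$, then
$h_r(\delta)\le C2^r$, and we use Step 2 at the level $(2/m)^r$. Otherwise,
since $|\Mt|\le2c_0(2/m)^r$, the deviation implies $c_0W>\delta/2$. By
\eqref{Wsplit} and \eqref{sum}, $\PP(W>C(2/m)^j)\le\exp(-2^j)$ for all $j$.
Hence $\PP(W>w)\le2\exp(-cw^{\log2/\log(2/m)})$ for all $w>0$, which concludes
the proof. \qed

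\subsection{Proof of Theorem \ref{thm:self}}\label{pf:self}

Replacing $f$ by $f-\bar f$ and $c_0$ by $2c_0$, we may assume $\bar f=0$, so
that $D_n=M_{\HH_n^*}(f)$. It suffices to show that, for $t\ge1$, we have
$R_r\varphi(|\Mb|)\le Ct$ with probability at least $1-3e^{-ct}$. We cut the
tree at the stopping time
\[
\tau=\min\big(r,\ \inf\{k:N_k\ge t\}\big),
\]
and write $n=r-\tau$. Since $N_{k+1}\le2N_k$, we have $N_\tau\le2t$. Also
$N_\tau\ge t$ on $\{\tau<r\}$.

\textbf{Step 1: before $\tau$.} Let $\lambda=m-1$. Hoeffding's lemma gives
$\E e^{-\lambda N_1}\le e^{-m\lambda+\lambda^2/2}=e^{-\lambda-\lambda^2/2}$.
Thus $\exp(-\lambda N_k+\frac{\lambda^2}2|\T_{k-1}^*|)$ is a supermartingale
starting below $1$. By optional stopping and Markov's inequality, outside an
event of probability at most $e^{-t}$,
\begin{equation}\label{E1}
|\T_{\tau-1}^*|\le2\lambda^{-2}(\lambda N_\tau+t)\le Ct .
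\end{equation}

\textbf{Step 2: after $\tau$.} Apply Lemma \ref{lem:norm} and \eqref{sum}, with
$N=2t$, on each event $\{\tau=j\}$. Outside an event of probability at most
$e^{-2t}$,
\begin{equation}\label{E2}
\sum_{i\in\G_\tau^*}\Big(\frac{|D_n|}{\sigma_n}+\frac{|\HH_n^*|}{m^n}+W\Big)^{(i)}\le Ct .
\end{equation}
Next, let $\lambda'=1/(2\E W^2)$. For every $k$,
\[
\E e^{-\lambda'm^{-k}N_k}\le1-\lambda'+\tfrac12\lambda'^2\E W^2\le e^{-3\lambda'/4}.
\]
On $\{\tau<r\}$, it follows that
$\PP(N_r<tm^n/2\,|\,\FF_\tau)\le e^{\lambda't/2-3\lambda'N_\tau/4}\le e^{-\lambda't/4}$.
So, outside an event of probability at most $e^{-\lambda't/4}$,
\begin{equation}\label{E3}
\tau=r\qquad\text{or}\qquad|\HH_r^*|\ge tm^n/2 .
\end{equation}

\textbf{Step 3.} Suppose that \eqref{E1}--\eqref{E3} hold. By \eqref{E1},
\eqref{E2} and \eqref{Wsplit},
\[
|M_{\HH_r^*}(f)|\le Ct\sigma_n\qquad\text{and}\qquad R_r\le Ctm^n .
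\]
If $\tau=r$, then $R_r\le Ct$, and we use $\varphi\le1$. Otherwise \eqref{E3}
gives $|\Mb|\le C\sigma_nm^{-n}$, and then $\varphi(|\Mb|)\le Cm^{-n}$ by
\eqref{invert}. In both cases $R_r\varphi(|\Mb|)\le Ct$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{Step 1: one subtree.} We show that there are $c_*,p_*\in(0,1)$ and
$n_0$ such that the event
\[
B_n=\big\{D_n\ge c_*\sigma_n,\quad c_*\le W\le1/c_*,\quad|\HH_n^*|\le m^n/c_*\big\}
\]
satisfies $\PP_x(B_n)\ge p_*$ for all $x\in S$ and $n\ge n_0$.

Let $u_k(x)=\log\E_x\exp(\vep D_k/\sigma_k)$, where $\vep>0$ is so small that
$\|\vep D_k/\sigma_k\|_*\le1/2$ for all $k$. Then $|u_k|\le1$. By
\eqref{cumulant} and \eqref{centered},
\[
\langle\mu,u_k\rangle\ge\frac{\vep^2s_k^2}{2\sigma_k^2}-C\vep^3 .
\]
By (H3), we can fix $\vep$ and $u_*>0$ such that
$\langle\mu,u_k\rangle\ge2u_*$ for all large $k$. By (H2), we can fix $\ell$
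with $\epsilon_\ell\le u_*$ and $m^\ell u_*\ge\log4$. Let
$Z=\vep\sigma_k^{-1}\sum_{i\in\G_\ell^*}D_k^{(i)}$. For large $k$, Jensen's
inequality gives
\[
\E_xe^Z=\E_x\exp M_{\G_\ell^*}(u_k)\ge\exp\big(m^\ell Q^\ell u_k(x)\big)\ge4,
\]
while $\E_xe^{2Z}\le2^{2^\ell}$. The Paley--Zygmund inequality yields
$\PP_x(Z\ge\log2)\ge2^{-2^\ell}$. For $j=\ell$, the right side of \eqref{split}
has a finite mean which does not depend on $k$ or $x$. Moreover
$\sigma_k\ge3^{-\ell}\sigma_{k+\ell}\to\infty$. Hence there are $c_1,p_*>0$
such that
\[
\PP_x(D_n\ge c_1\sigma_n)\ge3p_*\qquad\text{for all $x$ and all large $n$.}
\]
Choose $c_*\le c_1$ so small that, for all $n$,
\[
\PP(0<W<c_*)+\PP(W>1/c_*)+\PP(|\HH_n^*|>m^n/c_*)\le p_* .
\]
On $\{W=0\}$ we have $|D_n|\le c_0|\T^*|<\infty$ a.s., and the law of $\T^*$
does not depend on $x$. So $\PP_x(W=0,\ D_n\ge c_1\sigma_n)\le p_*$ for all $x$
and all large $n$. This proves the claim.

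\textbf{Step 2: proof of (i).} Let $r=j+n$ with $n\ge n_0$. Consider the event
that $\G_j^*=\G_j$ and that $B_n$ occurs in each of the $2^j$ subtrees. Its
probability is at least $(p_{1,0}p_*)^{2^j}$. On it, \eqref{split} gives
\[
D_r\ge2^j\big(c_*\sigma_n-K(1+1/c_*)\big)\ge2^{j-1}c_*\sigma_n,
\]
after increasing $n_0$. Put $\vep=\delta(m/2)^r$. Since
$\delta e_r\le\vep2^rm/(m-1)$, there is $c_2>0$ such that
\[
\PP(D_r>\delta e_r)\ge\exp(-C2^{r-n})\qquad\text{whenever }n_0\le n\le r
\text{ and }\vep\le c_2\sigma_n2^{-n}.
\]
If $r\ge n_0$ and $\delta_0$ is small, such an $n$ exists; take the largest. If
$n=r$, the bound is a constant. Otherwise $\vep>c_2\sigma_{n+1}2^{-n-1}$, and
\eqref{invert} gives $2^{r-n}\le Ch_r(\delta)$.

\textbf{Step 3: proof of (ii).} Here the constants may depend on $a$. The
variable $W$ is unbounded, because $\E[W|\FF_k]=(2/m)^k$ with positive
probability. Since $m^{-j}N_j\to W$ and $\E|\T_j^*|\le Cm^j$, there are $A$ and
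$j_0$ such that
\[
\PP\big(N_j\ge am^j/c_*,\ |\T_j^*|\le Am^j\big)\ge c\qquad(j\ge j_0).
\]
Let $r=j+n$ with $j\ge j_0$ and $n\ge n_0$. Intersect the last event with the
event that $B_n$ occurs in every subtree rooted in $\G_j^*$. The intersection
has probability at least $c\,p_*^{Am^j}$. On it, $W\ge a$ and
$|\T_{j-1}^*|\le CN_j$, so that
\[
M_{\HH_r^*}(f)\ge N_j(c_*\sigma_n-C),\qquad|\HH_r^*|\le CN_jm^n .
\]
Hence $\Mb>c_3\sigma_nm^{-n}$ for some $c_3>0$, after increasing $n_0$. For
$r\ge n_0+j_0$ and $\delta_0$ small, take the largest $n\in[n_0,r-j_0]$ with
$\delta\le c_3\sigma_nm^{-n}$. Then either $j=j_0$, or
$m^j\le Cm^r\varphi(\delta)$ by \eqref{invert}. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}

Put $V_n(x)=\Var_xD_n$ and $\varsigma_n=s_n/\rho^n$. By (H3) and Lemma
\ref{lem:norm}, $s_n\asymp\sigma_n$ and $\|V_n\|_\infty\le Cs_n^2$ for large
$n$.

\textbf{Step 1: the variance when $m\alpha^2\le1$.} By \eqref{split} and Lemma
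\ref{lem:norm}, $D_{n+\ell}$ differs from
$\sum_{i\in\G_\ell^*}(D_n^{(i)}-\E_{X_i}D_n)$ by at most $C_\ell d_n$ in
$L^2(\PP_x)$. This sum has variance $m^\ell Q^\ell V_n(x)$, so
\begin{equation}\label{var}
\Big|\sqrt{V_{n+\ell}(x)}-\sqrt{m^\ell Q^\ell V_n(x)}\Big|\le C_\ell d_n .
\end{equation}
Take $\ell=1$ and norms in $L^2(\mu)$. As $\mu$ is invariant, we get
$|s_{n+1}-\sqrt m\,s_n|\le Cd_n$, that is,
\begin{equation}\label{incr}
|\varsigma_{n+1}-\varsigma_n|\le Cd_nm^{-n/2}.
\end{equation}
If $m\alpha^2<1$, the right side is summable, so $\varsigma_n$ has a limit,
which is positive by (H3). If $m\alpha^2=1$, the right side is bounded and
$\varsigma_n\asymp\sqrt n$. In both cases $d_n=o(s_n)$ and
$s_{n+1}/s_n\to\sqrt m$. By (H2),
$|Q^\ell V_n-s_n^2|\le C\epsilon_\ell s_n^2$. Letting $n\to\infty$ and then
$\ell\to\infty$ in \eqref{var}, we obtain
\begin{equation}\label{unifvar}
\sup_{x\in S}|V_n(x)/s_n^2-1|\longrightarrow0 .
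\end{equation}

\textbf{Step 2: the limit $\Xi$ when $m\alpha^2>1$.} Here $\rho=m\alpha$ and
$\rho^2>m$. By (H4), $\rho^{-l}g_l$ converges uniformly to a function $\phi$.
Hence $\rho^{-l}\eta_l$ converges uniformly, as $l\to\infty$, to a bounded
function $\chi$ with $P^*\chi=0$. We have
\[
\sum_{k\ge0}m^k\|\rho^{-n}\eta_{n-k}-\rho^{-k}\chi\|_\infty^2\longrightarrow0
\]
by dominated convergence, because $\|\eta_l\|_\infty\le C\rho^l$ for all
$l\in\mathbb Z$, so that the $k$-th term is at most $C(m/\rho^2)^k$. For
$\HH=\G$, \eqref{decomp} and Lemma \ref{lem:mart} now show that $\rho^{-n}D_n$
converges in $\|\cdot\|_*$ to $\phi(X_1)+\sum_k\rho^{-k}M_{\G_k^*}(\chi)$. For
$\HH=\T$, summing over generations multiplies the limit by $\rho/(\rho-1)$.
Thus $\varsigma_n$ has a limit, which is positive by (H3), and $D_n/s_n$
converges in $\|\cdot\|_*$ to a variable $\Xi$. Passing to the limit in
\eqref{split}, \eqref{centered} and the definition of $s_n$, we get
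\begin{equation}\label{Xi}
\rho^j\Xi=\sum_{i\in\G_j^*}\Xi^{(i)},\qquad\int\E_x\Xi\,\mu(dx)=0,\qquad
\int\Var_x\Xi\,\mu(dx)=1 .
\end{equation}

\textbf{Step 3: the functions $\Lambda_W$ and $\Lambda_\Xi$.} We treat two
cases together: $(Z,\gamma)=(W,m)$ with $\lambda>0$, and, in the setting of
Step 2, $(Z,\gamma)=(\Xi,\rho)$ with $\lambda\ne0$. We show that
$\Lambda_Z(\lambda)$ exists, is positive and is of class $C^1$ in these ranges.
For $W$ this is classical \cite{Ha,BB}.

In both cases $\gamma^jZ=\sum_{i\in\G_j^*}Z^{(i)}$, so
$\E_x\exp(\gamma^j|Z|/\|Z\|_*)\le2^{2^j}$. All exponential moments of $Z$ are
therefore bounded in $x$. Let $u_j(x)=\log\E_xe^{\lambda\gamma^jZ}$,
$u_j(\partial)=0$ and $a_j=\sup_Su_j$. Then
\begin{equation}\label{rec}
e^{u_{j+1}(x)}=\int e^{u_j(y)+u_j(z)}P^*(x,dy,dz).
\end{equation}
Jensen's inequality gives $u_{j+1}\ge mQu_j$, hence
\begin{equation}\label{growth}
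a_j\ge m^j\langle\mu,u_0\rangle .
\end{equation}
The quantity $\langle\mu,u_0\rangle$ is continuous in $\lambda$. It is
positive: for $W$ it is at least $\lambda$, and for $\Xi$ we use \eqref{Xi} and
the strict form of Jensen's inequality.

For $j\ge1$, we have $u_j\ge a_j-C$ on $S$. Indeed, $u_j$ is constant on $S$ if
$Z=W$, and if $Z=\Xi$ its oscillation is at most $\log\Gamma$ by (H4) and
\eqref{rec}. As $P^*(x,S^2)=p_{1,0}>0$, it follows from \eqref{rec} that, for
some constant $C_2$,
\begin{equation}\label{double}
2a_j-C_2\le u_{j+1}(x)\le2a_j\qquad(x\in S,\ j\ge1).
\end{equation}
So $2^{-j}a_j$ is nonincreasing and $2^{-j}(a_j-C_2)$ is nondecreasing. Their
common limit is positive by \eqref{growth}, and $2^{-j}u_j$ converges to it
uniformly on $S$. This limit is $\Lambda_Z(\lambda)$, and clearly
$\Lambda_Z(\gamma\lambda)=2\Lambda_Z(\lambda)$.

Now let $w_j=2^{-j}\,du_j/d\lambda$. Differentiating \eqref{rec} gives
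\[
w_{j+1}(x)=\int\frac{w_j(y)+w_j(z)}2\,\Pi_j(x,dy,dz),
\]
where $\Pi_j(x,dy,dz)=e^{u_j(y)+u_j(z)-u_{j+1}(x)}P^*(x,dy,dz)$ is a Markov
kernel. Let $\lambda$ stay in a compact subset of its range. Then
$\|w_j\|_\infty\le\|w_0\|_\infty\le C$. By \eqref{double},
$\Pi_j(x,\bar S^2\setminus S^2)\le Ce^{-a_j}$ for $x\in S$ and $j\ge1$. Writing
$\omega_j=\sup_Sw_j-\inf_Sw_j$, we deduce
\[
\|w_{j+1}-w_j\|_\infty\le\omega_j+Ce^{-a_j}.
\]
If $Z=W$, then $\omega_j=0$. If $Z=\Xi$, then
$\Pi_j(x,\cdot)\ge\Gamma^{-2}\Pi_j(x',\cdot)$ for $x,x'\in S$, so these two
measures are at total variation distance at most $1-\Gamma^{-2}$. The integrand
above has oscillation at most $\omega_j$ on $S^2$, whence
\[
\omega_{j+1}\le(1-\Gamma^{-2})\omega_j+Ce^{-a_j}.
\]
In view of \eqref{growth}, the series $\sum_j\|w_{j+1}-w_j\|_\infty$ converges
locally uniformly in $\lambda$. Thus $\Lambda_Z$ is $C^1$.

From now on, let $\Lambda(\lambda)=\Lambda_W(\lambda^2/2)$ if $m\alpha^2\le1$,
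and $\Lambda=\Lambda_\Xi$ otherwise. Away from $0$, $\Lambda$ is positive and
$C^1$, and $\Lambda(\rho\lambda)=2\Lambda(\lambda)$. Therefore
$\Lambda(\lambda)\asymp|\lambda|^{\log2/\log\rho}$. The exponent exceeds $1$,
so $\Lambda$ is also differentiable at $0$. Its Legendre transform $\Lambda^*$,
which is $I$ or $I_\Xi$, is finite and convex, hence continuous, and
\begin{equation}\label{scaling}
\Lambda^*(x)\asymp|x|^{\log2/\log(2/\rho)},\qquad\Lambda^*(2x/\rho)=2\Lambda^*(x).
\end{equation}

\textbf{Step 4: the Laplace transform of $D_r$.} Let $r=j+n$, where $j$ and $n$
both tend to infinity with $r$. We show that
\begin{equation}\label{laplace}
2^{-j}\log\E\exp(\lambda D_r/s_n)\longrightarrow\Lambda(\lambda),\qquad\lambda\in\R .
\end{equation}
Fix $\lambda\ne0$ and $\ell\in\N$, and put
$Y_\pm=(\lambda D_{n-\ell}\pm|\lambda|KW)/s_n$. Apply \eqref{split} at
generation $j+\ell$, and condition on $\FF_{j+\ell}$. As $s_n\to\infty$, we get
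\begin{equation}\label{sandwich}
e^{-o(2^j)}\,\E\prod_{i\in\G_{j+\ell}^*}\E_{X_i}e^{Y_-}
\le\E e^{\lambda D_r/s_n}\le
e^{o(2^j)}\,\E\prod_{i\in\G_{j+\ell}^*}\E_{X_i}e^{Y_+}.
\end{equation}

$\bullet$ Suppose $m\alpha^2\le1$. By Step 1, uniformly in $x$, we have
$\E_xY_\pm\to0$ and $\Var_xY_\pm\to\lambda^2m^{-\ell}$. Also
$\limsup_r\|Y_\pm\|_*\le C|\lambda|m^{-\ell/2}$, with $C$ independent of
$\ell$. For large $\ell$, \eqref{cumulant} gives
\[
\limsup_{r\to\infty}\ \sup_{x\in S}\big|m^\ell\log\E_xe^{Y_\pm}-\lambda^2/2\big|
\le C|\lambda|^3m^{-\ell/2}.
\]
On the other hand, $m^\ell\log\E e^{sm^{-\ell}W}\to s$ as $\ell\to\infty$, for
every $s$. Let $0<\vep<\lambda^2/2$. We can then fix $\ell$ such that, for all
large $r$ and all $x$,
\[
\E e^{(\lambda^2/2-\vep)m^{-\ell}W}\le\E_xe^{Y_\pm}\le\E e^{(\lambda^2/2+\vep)m^{-\ell}W}.
\]
By \eqref{Wsplit},
$\E\big[(\E e^{sm^{-\ell}W})^{N_{j+\ell}}\big]=\E e^{sm^jW}$. So
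\eqref{sandwich} places all limit points of the left side of \eqref{laplace}
between $\Lambda_W(\lambda^2/2-\vep)$ and $\Lambda_W(\lambda^2/2+\vep)$. We let
$\vep\to0$.

$\bullet$ Suppose $m\alpha^2>1$, and take $\ell=0$. By Step 2,
$\|Y_\pm-\lambda\Xi\|_*\to0$. By the Cauchy--Schwarz inequality,
\[
\big|\E_xe^{Y_\pm}-\E_xe^{\lambda\Xi}\big|^2
\le\E_xe^{2\lambda\Xi}\,\big(\E_xe^{2|Y_\pm-\lambda\Xi|}-1\big)\longrightarrow0
\]
uniformly in $x$. Since $\inf_x\E_xe^{\lambda\Xi}>0$, the ratio
$\E_xe^{Y_\pm}/\E_xe^{\lambda\Xi}$ tends to $1$ uniformly. The products in
\eqref{sandwich} have at most $2^j$ factors. By \eqref{Xi}, both bounds are
therefore $e^{o(2^j)}\E e^{\lambda\rho^j\Xi}$, which proves \eqref{laplace}.

\textbf{Step 5: conclusion.} Let $n$ be the least element of $\N$ such that
$\sigma_n2^{-n}\le y_r2^{-r}$, and let $j=r-n$. Then $n\to\infty$ because
$y_r2^{-r}\to0$, and $j\to\infty$ because $y_r/\sigma_r\to\infty$. By
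minimality, $2^j\sigma_n\le y_r\le2^{j+1}\sigma_n$. So, for large $r$,
$x_r=y_r/(2^js_n)$ stays in a compact subset of $(0,\infty)$.

We use the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}: if
$v_r\to\infty$ and $v_r^{-1}\log\E e^{\lambda v_rZ_r}$ converges to a function
$\Lambda$ which is finite and differentiable on $\R$, then $(Z_r)$ satisfies the
large deviation principle with speed $v_r$ and rate function $\Lambda^*$. By
Steps 3 and 4, it applies to $Z_r=D_r/(2^js_n)$ and $v_r=2^j$. As $\Lambda^*$
is continuous and nondecreasing on $[0,\infty)$,
\[
-2^{-j}\log\PP(D_r>x2^js_n)\longrightarrow\Lambda^*(x),\qquad x>0 .
\]
The left side is monotone in $x$, so the convergence is locally uniform. Thus
$\mathcal L_r\sim2^j\Lambda^*(x_r)$. For any sequence $n'$ such that
$\varsigma_n/\varsigma_{n'}\to1$, continuity and \eqref{scaling} give
\[
\mathcal L_r\sim2^j\Lambda^*\Big(\frac{x_r\varsigma_n}{\varsigma_{n'}}\Big)
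=\Lambda^*\Big(\frac{y_r}{\varsigma_{n'}\rho^r}\Big).
\]
If $m\alpha^2\ne1$, then $(\varsigma_k)$ has a positive limit, and we take
$n'=r$. If $m\alpha^2=1$, then $2^r/y_r\asymp(2/\sqrt m)^n/\sqrt n$, so
$n_r=n+O(\log n)$. By \eqref{incr},
$|\varsigma_n-\varsigma_{n_r}|=O(\log n)=o(\varsigma_n)$, and we take $n'=n_r$.
\qed

\subsection{Proof of Proposition \ref{prop:bar}}

Choose $\alpha\in(0,1)$ at least as large as the moduli of the four slopes. One
step of $Q$ applies a random affine map of $S$ into itself, with slope at most
$\alpha$ in modulus. Hence $Q$ contracts the $L^1$-Wasserstein distance by the
factor $\alpha$. It has an invariant law $\mu$, and (H1) holds for every bounded
$f$ such that $P^*f$ is Lipschitz. No $Q(x,\cdot)$ is a point mass, so $\mu$ is
not one either.

We treat $(\alpha_0,\beta_0)$. The other three regressions differ only in the
indicator and the response. Let $w(x)=(x,1)^{\top}$ and
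\[
F(x,y,z)=w(x)w(x)^{\top}\mathbf 1_{S^2}(y,z),\qquad
G(x,y,z)=w(x)(y-\alpha_0x-\beta_0)\mathbf 1_{S^2}(y,z).
\]
The estimation error is $\Sigma_n^{-1}U_n$, where
$\Sigma_n=\overline M_{\T_n^*}(F)$ and $U_n=\overline M_{\T_n^*}(G)$, provided
that $\Sigma_n$ is invertible. The entries of $P^*F=p_{1,0}ww^\top$ are
Lipschitz, and $\Sigma=\langle\mu,P^*F\rangle$ is positive definite. Since
$P^*G=0$, the entries of $G$ satisfy (H1) with the rate $1/m$, for which
$\varphi(\delta)=\min(1,\delta^2)$.

Let $R_n=\max(|\T_n^*|,m^nW)$. By Theorem \ref{thm:self}, outside an event of
probability at most $Ce^{-ct}$, all entries satisfy
\[
R_n\,\varphi\big(|(\Sigma_n-\Sigma)_{kl}|\big)<t,\qquad R_n\min\big(1,(U_n)_k^2\big)<t,
\]
where $\varphi$ corresponds to the rate $\alpha$. Suppose that $R_n>C_3t$, with
$C_3\ge1$ large enough. The first inequalities then force $\Sigma_n$ to be
invertible, with $\|\Sigma_n^{-1}\|\le2\|\Sigma^{-1}\|$. The second ones give
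$R_n\|\Sigma_n^{-1}U_n\|^2\le Ct$. Adding the four regressions, we obtain
$R_n\min(1,\|\widehat\theta_n-\theta\|^2)\le Ct$. This is also true, trivially,
when $R_n\le C_3t$. Rescaling $t$ completes the proof. \qed

\end{document}
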